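\documentclass[journal,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\head}[1]{\smallskip\noindent{\it #1.}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Supp}{Supp}
\DeclareMathOperator{\RowSupp}{RowSupp}
\DeclareMathOperator{\sgn}{sign}

\begin{document}

\title{A Short Proof of the Two-Task Phase Transition\\ for the Dirty Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The dirty model of Jalali, Ravikumar and Sanghavi estimates several sparse
regression vectors as the sum of a sparse and a row-sparse matrix. Their main
theorem concerns two Gaussian regressions whose supports have size $s$ and
overlap in a fraction $\alpha$. It places the threshold for signed support
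recovery at $(2-\alpha)s\log m$ samples, where $m$ is the number of irrelevant
features. We give a short proof. The two penalties combine into the support
function of an octagon, and the one delicate estimate follows because
projection onto this octagon is nonexpansive.

The theorem cannot be proved exactly as printed, since one of its conclusions
is false for large supports. We prove the failure statement, the error bound
and the absence of false rows with no upper bound on $s$. We prove the absence
of false entries when $(1-\alpha)s\le m^{3-2\sqrt2}$. For $0<\alpha<1$ this
exponent is best possible, and the same proof gives the true threshold beyond
it.
\end{abstract}

\section{Introduction: Motivation and Setup}

\head{Sharp thresholds} With a standard Gaussian design, the Lasso recovers the
signed support of an $s$-sparse vector in $\R^p$ from about $2s\log(p-s)$
samples, and not from fewer \cite{W}. For two regressions whose supports overlap
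in a fraction $\alpha$, Negahban and Wainwright \cite{NW} showed that
$\ell_1/\ell_\infty$ regularization changes the constant $2$ to $4-3\alpha$.
Thresholds for recovering the union of the supports by $\ell_1/\ell_2$
regularization appear in \cite{OWJ,WLX}.

\head{The dirty model} Jalali, Ravikumar and Sanghavi \cite{JRS}, following a
conference paper with Ruan \cite{JRSR}, split the parameter matrix in two and
penalize one part in $\ell_1$ and the other in $\ell_1/\ell_\infty$. Their main
result, \cite[Theorem~3]{JRS}, gives the constant $2-\alpha$. Their proof is the
only one we know. It builds a target decomposition of the true matrix, studies
the structure of optimal pairs, decides on which rows the two estimated
magnitudes tie, and then bounds two dual norms separately.

\head{Our proof} None of these steps is needed. Once the splitting is minimized
out, the optimality condition says that each row of the dual matrix is a
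projection onto a planar octagon. The point projected is the true row plus a
small error. So the dual matrix is close to a deterministic one, whatever the
ties and signs of the solution. This determines the length of the residual,
and a Gaussian tail bound finishes the proof.

\head{A necessary correction} If a feature is active in one task, its
coefficient in the other task is penalized at a reduced rate. When there are
many such features, some of these coefficients enter the solution. This effect
is missed in \cite{JRS}, and it makes the success half of the theorem false
for, say, $s=\sqrt p$. We determine the exponent at which this begins.

Section~\ref{sec:setup} fixes the model and Section~\ref{sec:main} states the
theorem. Sections~\ref{sec:outline} and~\ref{sec:proofs} contain the proof.
Appendix~\ref{app:all} strengthens the failure statement to data-dependent
penalties, and Appendix~\ref{app:read} compares our hypotheses with the printed
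ones.

{\bf Notation:} A matrix $Z$ has rows $z_j$ and columns $z^{(k)}$. Its sets of
non-zero entries and non-zero rows are $\Supp(Z)$ and $\RowSupp(Z)$. We put
$\|Z\|_{1,1}=\sum_j\|z_j\|_1$ and $\|Z\|_{1,\infty}=\sum_j\|z_j\|_\infty$, and
$\|Z\|_{\infty,\infty}$ is the largest magnitude of an entry. An unmarked norm is
the Euclidean or operator norm. For a design matrix, $X_j$ is the $j$th column
and $X_T$ consists of the columns in $T$. Finally,
$Q(t)=\mathbb P[\mathcal N(0,1)>t]$.

\section{Problem Set-up and the Method}\label{sec:setup}

\head{Two regressions} We observe
\[
y^{(k)}=X^{(k)}\bar\theta^{(k)}+\sigma g^{(k)},\qquad k=1,2,
\]
where all entries of $X^{(1)},X^{(2)}\in\R^{n\times p}$ and
$g^{(1)},g^{(2)}\in\R^n$ are independent standard Gaussians, and $\sigma\ge0$.
The columns of $\bar\Theta\in\R^{p\times2}$ have supports $\U_1,\U_2$ of size
$s\ge1$, with $|\U_1\cap\U_2|=\alpha s$. Let $\U=\U_1\cup\U_2$. We call a row
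\emph{shared}, \emph{private} or \emph{null} if it belongs to two, one or none
of the supports. Each task has $q$ private rows, and there are $m$ null rows:
\[
q=(1-\alpha)s,\qquad m=p-(2-\alpha)s .
\]

\head{The method} Given $\lambda_s,\lambda_b>0$, the estimate of \cite{JRS} is
$\widehat\Theta=\widehat S+\widehat B$, where
\begin{equation}\label{eq:dirty}
(\widehat S,\widehat B)\in\arg\min_{S,B}\ \frac1{2n}\sum_{k=1}^2
\big\|y^{(k)}-X^{(k)}(s^{(k)}+b^{(k)})\big\|^2
+\lambda_s\|S\|_{1,1}+\lambda_b\|B\|_{1,\infty}.
\end{equation}
It \emph{recovers the signed support} if $\sgn\widehat\Theta=\sgn\bar\Theta$
entrywise.

\section{Main Results and Their Consequences}\label{sec:main}

\subsection{The Phase Transition}

For $\kappa\in[\sqrt2,2]$ define
\[
f(\kappa)=2(1-\alpha)+\frac{\alpha\kappa^2}{2}\in[1,2],\qquad
n_\kappa=f(\kappa)\,s\log m,\qquad
N=\frac{n}{f(\kappa)s+2\sigma^2/\lambda_s^2}.
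\]
The setting of \cite[Theorem~3]{JRS} is $\kappa=\sqrt2$. There
$f(\kappa)=2-\alpha$, and $n/n_\kappa$ is the rescaled sample size
$\theta(n,p,s,\alpha)$ of that paper. Other values of $\kappa$ cost no extra
work. Given a margin $\delta\in(0,1)$, the success statement assumes the
following.

\smallskip
\noindent{\bf G1} $\ \lambda_s^2\ge 4\sigma^2\log m/(n-n_\kappa)$.

\noindent{\bf G2} $\ \lambda_b=\kappa\lambda_s$.

\noindent{\bf G3} $\ \big||\bar\theta_j^{(1)}|-|\bar\theta_j^{(2)}|\big|
\le\delta\lambda_s/100$ on every shared row.

\begin{theorem}\label{thm:main}
Fix $\delta\in(0,1)$. There are $m_0,c_1,c_2>0$, depending only on $\delta$,
such that the following hold for $m\ge m_0$ and $\kappa\in[\sqrt2,2]$.

\smallskip
\noindent{\bf(Success)} Assume $n\ge(1+\delta)n_\kappa$ and {\bf G1--G3}. Then
$N\ge\log m$. Statement (a) below holds with probability at least
$1-c_1e^{-c_2N}$, and (b) with probability at least $1-c_1e^{-c_2N}-c_1/s$.
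\begin{itemize}
\item[(a)] The estimate $\widehat\Theta$ is unique and
$\RowSupp(\widehat\Theta)\subseteq\U$. If $q\le m^{(\kappa-1)^2}$, then also
$\Supp(\widehat\Theta)\subseteq\Supp(\bar\Theta)$.
\item[(b)] $\displaystyle\|\widehat\Theta-\bar\Theta\|_{\infty,\infty}\le
g_{\min}:=\sqrt{\frac{50\sigma^2\log(2s)}{n}}
+\lambda_s\Big(\frac{4s}{\sqrt n}+1\Big)$.
\end{itemize}
On these events the signed support is recovered, provided that
$q\le m^{(\kappa-1)^2}$ and all non-zero entries of $\bar\Theta$ exceed
$g_{\min}$ in magnitude.

\smallskip
\noindent{\bf(Failure)} Assume $n\le(1-\delta)n_\kappa$, and that either
$\kappa=\sqrt2$ or $q\ge m^{(\kappa-1)^2}$. For any $\lambda_s,\lambda_b>0$, the
probability that some solution of \eqref{eq:dirty} recovers the signed support
tends to zero as $m\to\infty$, uniformly in all other parameters.
\end{theorem}

As in the proof in \cite{JRS}, the penalties here are chosen before the data are
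drawn. Appendix~\ref{app:all} shows that, if $s=o(p)$, all pairs
$(\lambda_s,\lambda_b)$ fail simultaneously.

\head{Comparisons} At $\kappa=\sqrt2$, conditions F1 and F3 of \cite{JRS} imply
{\bf G1} and {\bf G2}, condition F2 is not needed, and $g_{\min}$ is the same.
The margin $\delta$ is the usual meaning of ``$\theta>1$'' and ``$\theta<1$''.
We have made three dependences explicit. The gap constant, which has no value in
\cite{JRS}, depends on $\delta$. The exponent written there as $c_2n$ is $c_2N$.
The error bound needs $s\to\infty$, as it does in \cite[Theorem~2]{JRS}.
Appendix~\ref{app:read} shows that all three are forced. The one new hypothesis
is $q\le m^{3-2\sqrt2}$, in the second sentence of (a).

\subsection{Large Supports}

\begin{corollary}\label{cor:true}
Let $q=m^\beta$ with $0\le\beta\le1$. With the best choice of penalties, the
threshold for signed support recovery, in the sense of Theorem~\ref{thm:main},
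is
\[
n=\Big(2-2\alpha+\frac\alpha2\max\big\{2,(1+\sqrt\beta)^2\big\}\Big)\,s\log m .
\]
\end{corollary}

\begin{proof}
Both halves of the theorem apply with $\kappa=\max\{\sqrt2,1+\sqrt\beta\}$.
\end{proof}

For $0<\alpha<1$ the constant equals $2-\alpha$ exactly when
$\beta\le3-2\sqrt2\approx0.17$, and it rises to the Lasso constant $2$ as
$\beta\to1$. For a concrete counterexample to the printed theorem, take
$\alpha=1/2$, $p=s^2$ and $n=\lceil1.65\,s\log m\rceil$, and let all non-zero
coefficients be equal and as large as we like. Then
$\theta(n,p,s,\alpha)\ge1.1$. But the constant in the corollary tends to
$1.728\ldots$, so recovery fails for every choice of penalties.

{\bf Remark:} The error is in the proof of \cite[Lemma~8]{JRS}. On a private row
it takes the dual entry of the inactive task to be zero, whereas stationarity
makes that entry a Gaussian variable. The constant $2-\alpha$ does suffice for
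large supports if the estimate is thresholded. By (b), deleting entries of
magnitude at most $g_{\min}$ gives the signed support whenever the true non-zero
magnitudes exceed $2g_{\min}$. The simulations in \cite{JRS}, which have
$s\approx p/10$, also delete small entries.

\section{Proof Outline}\label{sec:outline}

We keep the primal-dual witness method and the conditioning on active columns
from \cite{W}, as do \cite{NW,JRS}. That the Euclidean size of the subgradient
governs the threshold was observed in \cite{NW}, and the thresholds in
\cite{OWJ,WLX} are expressed through a deterministic subgradient. The
simplification comes from Lemma~\ref{lem:res}, which rests on Moreau's
description of subgradients by projections \cite{M}.

\subsection{Definitions and Setup}

We use the standard bounds $2Q(t)\le e^{-t^2/2}$ for $t\ge0$ and
$Q(t)=e^{-(1+o(1))t^2/2}$ as $t\to\infty$. We also use one fact about random
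matrices \cite[Theorem~II.13]{DS}: if $W$ is an $n\times\ell$ standard Gaussian
matrix and $t>0$, then each of the bounds
\begin{equation}\label{eq:DS}
\|W\|\le\sqrt n+\sqrt\ell+t,\qquad
\min_{\|x\|=1}\|Wx\|\ge\sqrt n-\sqrt\ell-t
\end{equation}
fails with probability at most $e^{-t^2/2}$.

Minimizing first over the splitting shows that the estimates $\widehat\Theta$
are the minimizers of
\begin{equation}\label{eq:one}
\frac1{2n}\sum_k\|y^{(k)}-X^{(k)}\theta^{(k)}\|^2+\sum_jh(\theta_j),
\qquad h(t)=\min_{a+b=t}\big(\lambda_s\|a\|_1+\lambda_b\|b\|_\infty\big).
\end{equation}
If $\lambda_b\le\lambda_s$ then $h=\lambda_b\|\cdot\|_\infty$, and if
$\lambda_b\ge2\lambda_s$ then $h=\lambda_s\|\cdot\|_1$. So we may always assume
$\lambda_s\le\lambda_b\le2\lambda_s$. Put $\mu=\lambda_b-\lambda_s$, and let
$\Pi$ be the Euclidean projection onto the (possibly degenerate) octagon
\[
K=\{z\in\R^2:\ \|z\|_\infty\le\lambda_s,\ \|z\|_1\le\lambda_b\}.
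\]
We apply $\Pi$ to matrices row by row. It is $1$-Lipschitz, and by symmetry it
maps each axis and each diagonal of the plane into itself.

\begin{lemma}\label{lem:oct}
We have $h(t)=\max_{z\in K}\ip zt=\lambda_s\max_k|t_k|+\mu\min_k|t_k|$. Moreover:
\begin{itemize}
\item[(P1)] $z\in\partial h(t)$ if and only if $z=\Pi(t+z)$. In particular
$\partial h(t)\subseteq K=\partial h(0)$.
\item[(P2)] If $t_1\ne0$, then
$\partial h(t_1,0)=\{\lambda_s\sgn t_1\}\times[-\mu,\mu]$, and likewise with the
coordinates exchanged.
\item[(P3)] If $t_1t_2\neq0$ and $z\in\partial h(t)$, then $\|z\|_1=\lambda_b$,
and hence $|z_1|,|z_2|\ge\mu$.
\end{itemize}
\end{lemma}

\begin{proof}
By symmetry let $t_1\ge t_2\ge0$. For $z\in K$ and $a+b=t$, H\"older's inequality
gives $\ip zt\le\lambda_s\|a\|_1+\lambda_b\|b\|_\infty$. Equality holds for
$z=(\lambda_s,\mu)$, $a=(t_1-t_2,0)$ and $b=(t_2,t_2)$, which proves the formula.
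Thus $\partial h(t)$ is the face of $K$ on which $\ip{\cdot}{t}$ is largest.
This gives (P2) and (P3). Both sides of (P1) say that $z\in K$ and
$\ip t{z'-z}\le0$ for all $z'\in K$.
\end{proof}

The formula identifies $h$ with the two-variable OSCAR penalty of \cite{BR}.

\subsection{Proof Overview}

{\bf STEP 1: The candidate.} Take either $T_k=\U_k$ for both $k$ (the
\emph{entry oracle}) or $T_k=\U$ for both $k$ (the \emph{row oracle}). Let
$\widetilde\Theta$ minimize \eqref{eq:one} among matrices whose $k$th column is
supported in $T_k$, and set
\[
u^{(k)}=\tfrac1n\big(y^{(k)}-X^{(k)}\tilde\theta^{(k)}\big),\qquad
z_j^{(k)}=\ip{X_j^{(k)}}{u^{(k)}}\quad(1\le j\le p).
\]
The loss is strictly convex in the fitted values, so $u^{(k)}$ does not depend on
the minimizer chosen. Let $Z^\circ$ be $Z$ with the entries $z_j^{(k)}$,
$j\notin T_k$, replaced by zero. Then
\begin{equation}\label{eq:kkt}
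z_j^\circ\in\partial h(\tilde\theta_j)\quad\text{for all }j .
\end{equation}
On a row with two free entries this is the first-order condition, and on a null
row it is trivial. If only the first entry is free, say, the first-order
condition is $z_j^{(1)}\in\lambda_s\partial|\tilde\theta_j^{(1)}|$. By (P1) and
(P2) it gives $(z_j^{(1)},b)\in\partial h(\tilde\theta_j)$ for every
$|b|\le\mu$.

{\bf STEP 2: The remaining entries.} Let $\F$ be generated by $X^{(k)}_{T_k}$ and
$g^{(k)}$, $k=1,2$. These determine $u^{(1)}$ and $u^{(2)}$. Hence,
\begin{equation}\label{eq:gauss}
\text{given $\F$, the entries $z_j^{(k)}$ with $j\notin T_k$ are independent,
with laws }\mathcal N(0,\|u^{(k)}\|^2).
\end{equation}
These entries decide whether the candidate is optimal. The next lemma is a form
of the usual strict dual feasibility criterion \cite{W,VPF}.

\begin{lemma}\label{lem:wit}
Suppose that both $X^{(k)}_{T_k}$ are injective, that $z_j$ is interior to $K$ on
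every null row, and that $|z_j^{(k)}|<\mu$ for $j\in\U\setminus T_k$, $k=1,2$.
Then $\widetilde\Theta$ is the only minimizer of \eqref{eq:one}.
\end{lemma}

\begin{proof}
By Step~1, $z_j\in\partial h(\tilde\theta_j)$ for all $j$, so $\widetilde\Theta$
is a minimizer. Any minimizer $\Theta$ has the same fitted values, so
$z_j\in\partial h(\theta_j)$ for the same $Z$. By (P2) and (P3), $\theta^{(k)}$
vanishes outside $T_k$. Injectivity gives $\Theta=\widetilde\Theta$.
\end{proof}

\section{Proofs}\label{sec:proofs}

\subsection{The Length of the Residual}

It remains to find the variances in \eqref{eq:gauss}. Treat the noise as one more
column of the design, by setting $A_k=n^{-1/2}[X^{(k)}_{T_k},\,g^{(k)}]$. This
matrix has at most $2s+1$ columns. Let $\E(\epsilon)\in\F$ be the event that
$\|A_k^\top A_k-I\|\le\epsilon$ for both $k$. Define the deterministic quantities
\[
\bar Z=\Pi(\bar\Theta),\qquad \nu^2=\sigma^2+\max_k\|\bar z^{(k)}\|^2 .
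\]

\begin{lemma}\label{lem:res}
Let $D=\bar\Theta-\widetilde\Theta$ and $\epsilon\le1/12$. On $\E(\epsilon)$,
\[
\max_k\|d^{(k)}-\bar z^{(k)}\|\le4\epsilon\nu,\qquad
\Big|\sqrt n\,\max_k\|u^{(k)}\|-\nu\Big|\le6\epsilon\nu .
\]
\end{lemma}

\begin{proof}
Let $x^{(k)}=(d^{(k)}_{T_k},\sigma)$ and $L=\max_k\|x^{(k)}\|$. Then
$\sqrt n\,u^{(k)}=A_kx^{(k)}$, and $z^{(k)}_{T_k}$ is $A_k^\top A_kx^{(k)}$ without
its last coordinate. So both columns of $E=Z^\circ-D$ have norm at most
$\epsilon L$. By \eqref{eq:kkt} and (P1),
\[
Z^\circ=\Pi(\widetilde\Theta+Z^\circ)=\Pi(\bar\Theta+E),
\qquad\text{so}\qquad
\|Z^\circ-\bar Z\|_F\le\|E\|_F\le\sqrt2\,\epsilon L .
\]
The triangle inequality now gives
$|L-\nu|\le\max_k\|d^{(k)}-\bar z^{(k)}\|\le3\epsilon L$. Hence $L\le4\nu/3$, and
the first bound follows. Since $\|A_kx^{(k)}\|$ is within $\epsilon L$ of
$\|x^{(k)}\|$, the left side of the second bound is at most
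$4\epsilon L\le6\epsilon\nu$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}: Success}

Use the entry oracle if $q\le m^{(\kappa-1)^2}$, and the row oracle otherwise.
Put $\epsilon=\delta/100$. Note that $s/n\le1/\log m$ and $N\le n$. By {\bf G1},
\begin{equation}\label{eq:N}
\frac{\log m}{N}\le\frac{n_\kappa+(n-n_\kappa)/2}{n}\le1-\frac\delta4 .
\end{equation}

A private row of $\bar\Theta$ lies on an axis. Its projection lies on the same
axis and has length at most $\lambda_s$. By {\bf G3}, a shared row is within
$\epsilon\lambda_s/\sqrt2\le\epsilon\lambda_b/2$ of a diagonal. Points of $K$ on a
diagonal have entries of magnitude at most $\lambda_b/2$, so the projected row has
entries of magnitude at most $(1+\epsilon)\lambda_b/2$. Therefore
\begin{equation}\label{eq:nu}
\nu^2\le(1+\epsilon)^2\Big(\sigma^2+q\lambda_s^2+\frac{\alpha s\lambda_b^2}4\Big)
=(1+\epsilon)^2\,\frac{n\lambda_s^2}{2N}.
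\end{equation}

{\bf (a)} For large $m$, \eqref{eq:DS} with $t=\epsilon\sqrt n/6$ puts the singular
values of both $A_k$ within $\epsilon/3$ of $1$, except with probability
$4e^{-\epsilon^2n/72}$. Then $\E(\epsilon)$ holds, and both $X^{(k)}_{T_k}$ are
injective. Let $v=\max_k\|u^{(k)}\|^2$. On $\E(\epsilon)$, Lemma~\ref{lem:res},
\eqref{eq:nu} and \eqref{eq:N} give
\[
\frac{\lambda_s^2}{2v}\ \ge\ \frac{N}{(1+6\epsilon)^2(1+\epsilon)^2}
\ \ge\ (1-14\epsilon)N\ \ge\ \log m+\frac{\delta N}{10}.
\]
Since $\lambda_b\ge\sqrt2\lambda_s$, the octagon contains the disc of radius
$\lambda_s$. By \eqref{eq:gauss} and $\mathbb P[\chi^2_2\ge t]=e^{-t/2}$, the
conditional probability that some null row of $Z$ is not interior to $K$ is at
most
\[
m\,e^{-\lambda_s^2/(2v)}\le e^{-\delta N/10}.
\]
For the entry oracle we must also check the $2q$ entries with
$j\in\U\setminus\U_k$. One of them reaches $\mu=(\kappa-1)\lambda_s$ in magnitude
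with conditional probability at most
\[
2q\,e^{-(\kappa-1)^2\lambda_s^2/(2v)}\le2e^{-(\kappa-1)^2\delta N/10}
\le2e^{-\delta N/60}.
\]
Outside these events, Lemma~\ref{lem:wit} gives
$\widehat\Theta=\widetilde\Theta$, which proves (a).

{\bf (b)} By enlarging $c_1$ we may assume $s\ge14$, so that
$\sqrt{2s+1}+\sqrt s/20\le1.49\sqrt s$. Put $\epsilon'=3\sqrt{s/n}$. For large
$m$, \eqref{eq:DS} with $t=\sqrt s/20$ shows that $\E(\epsilon')$ fails with
probability at most $4e^{-s/800}$. By \eqref{eq:N} and \eqref{eq:nu},
$\nu\le\lambda_s\sqrt{n/\log m}$. So on $\E(\epsilon')$, for large $m$,
Lemma~\ref{lem:res} gives
\[
\|d^{(k)}\|\le\lambda_s\sqrt s+4\epsilon'\nu\le\tfrac43\lambda_s\sqrt s .
\]
Fix $k$, write $X=X^{(k)}_{T_k}$, and drop the superscript. On $T_k$ the
definition of $z$ reads
\[
d=z+\big(I-\tfrac1nX^\top X\big)d-\tfrac\sigma nX^\top g .
\]
The entries of the first term are at most $\lambda_s$ in magnitude, by
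\eqref{eq:kkt}. The second term has norm at most
$\epsilon'\|d\|\le4\lambda_ss/\sqrt n$. Given $g$, the entries of the third are
$\mathcal N(0,\sigma^2\|g\|^2/n^2)$, and $\E(\epsilon')$ implies $\|g\|^2\le2n$.
There are at most $4s$ such entries over the two tasks. So the probability that
$\E(\epsilon')$ holds and one of them exceeds $\sqrt{50\sigma^2\log(2s)/n}$ in
magnitude is at most $4s(2s)^{-25/2}\le1/s$. Together with
$\widehat\Theta=\widetilde\Theta$, this proves (b). \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:main}: Failure}\label{sec:fail}

Use the entry oracle, and put $\rho=\min\{\lambda_s,\lambda_b/\kappa\}$. Suppose
that a minimizer $\widehat\Theta$ of \eqref{eq:one} has the correct support. Then
it solves the oracle problem too, so $z_j\in\partial h(\hat\theta_j)$ for all $j$.
By (P2) and (P3),
\begin{equation}\label{eq:energy}
\|Z^\circ\|_F^2\ \ge\ 2q\lambda_s^2+\alpha s\lambda_b^2/2\ \ge\ f(\kappa)s\rho^2 .
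\end{equation}
By (P1) and (P2), the other entries satisfy three families of inequalities:
\begin{equation}\label{eq:tests}
z_j^{(k)}\le\lambda_s\ \ (j\notin\U),\qquad
\frac{z_j^{(1)}+z_j^{(2)}}{\sqrt2}\le\frac{\lambda_b}{\sqrt2}\ \ (j\notin\U),\qquad
z_j^{(k)}\le\mu\ \ (j\in\U\setminus\U_k).
\end{equation}
We show that \eqref{eq:energy} and \eqref{eq:tests} are unlikely to hold together.

By \eqref{eq:DS} with $t=(\log m)^{1/4}$, with probability tending to one,
\begin{equation}\label{eq:op}
\|X^{(k)}_{\U_k}\|^2\le(1-\delta/2)\,n_\kappa,\qquad k=1,2 .
\end{equation}
Condition on $\F$, and assume \eqref{eq:energy} and \eqref{eq:op}, both of which
$\F$ determines. Since $\|z^{(k)}_{\U_k}\|\le\|X^{(k)}_{\U_k}\|\,\|u^{(k)}\|$,
\begin{equation}\label{eq:var}
\frac{\|u^{(1)}\|^2+\|u^{(2)}\|^2}{2}\ \ge\ \frac{\rho^2}{(2-\delta)\log m}.
\end{equation}
Let $k$ be a task with the larger $\|u^{(k)}\|$. Choose one family in
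\eqref{eq:tests}, and a number $\gamma$, as follows.
\begin{itemize}
\item If $\rho=\lambda_s$, take the first family and $\gamma=1$.
\item If $\rho<\lambda_s$ and $\kappa=\sqrt2$, take the second and $\gamma=1$.
\item If $\rho<\lambda_s$ and $\kappa>\sqrt2$, take the third and
$\gamma=\kappa-1$. Here $\mu=\kappa\rho-\lambda_s\le\gamma\rho$, and
$q\ge m^{\gamma^2}$ by hypothesis.
\end{itemize}
In each case, by \eqref{eq:gauss}, at least $m^{\gamma^2}$ independent centered
Gaussians must all be at most $\gamma\rho$, and their variance is at least the
right side of \eqref{eq:var}. As $\gamma^2\ge3-2\sqrt2>1/6$, for large $m$ this has
probability at most
\begin{equation}\label{eq:small}
\exp\Big(-m^{\gamma^2}Q\big(\gamma\sqrt{(2-\delta)\log m}\,\big)\Big)
=\exp\big(-m^{\gamma^2\delta/2-o(1)}\big)\le\exp\big(-m^{\delta/12}\big).
\end{equation}
This completes the proof of Theorem~\ref{thm:main}. \hfill$\square$

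\appendices

\section{Failure for All Penalties at Once}\label{app:all}

Assume the hypotheses of the failure statement and also $s=o(p)$, the scaling
used in the proof of \cite[Lemma~8]{JRS}. We show that, with probability tending
to one, no pair of penalties recovers the support. Write
$(\lambda_s,\lambda_b)=(\lambda,r\lambda)$ with $1\le r\le2$, so that
$\rho\ge\lambda/2$. It suffices to show that every pair satisfying
\eqref{eq:energy} violates \eqref{eq:tests}.

{\bf Case $n\le2s$.} By \eqref{eq:DS}, both $\|X^{(k)}_{\U_k}\|$ are at most
$C\sqrt s$, with probability as close to one as we wish if the constant $C$ is
large. Then \eqref{eq:energy} gives $\|u^{(k)}\|\ge\lambda/(3C)$ for some $k$. If
\eqref{eq:tests} holds, no null column of $X^{(k)}$ lies in the half-space
$\{x:\ip x{u^{(k)}}>3C\|u^{(k)}\|\}$, whose Gaussian measure is $Q(3C)$. The
theorem of \cite{VC} says that the empirical frequencies of $m$ independent samples
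converge in probability, uniformly over a class of sets of VC dimension $o(m)$.
Half-spaces of $\R^n$ have VC dimension $n+1=o(m)$. So, with probability tending
to one, every half-space of measure $Q(3C)$ contains a null column of each design.

{\bf Case $n>2s$.} We discretize the penalties. The mean of the inverse Wishart
law gives
$\mathbb E\operatorname{tr}(X^{(k)\top}_{\U_k}X^{(k)}_{\U_k})^{-1}=s/(n-s-1)\le1$.
The squared norms of all design columns have total mean $2np=O(m^2\log m)$. By
Markov's inequality, with probability tending to one, the singular values of both
$X^{(k)}_{\U_k}$ are at least $1/m$ and all columns have norm at most $m^2$.
Condition on $\F$, assuming this singular value bound and \eqref{eq:op}.

Stack the two tasks. Let $\mathbf X$ be block diagonal with blocks
$X^{(k)}_{\U_k}$, and regard $\widetilde\Theta$ and $Z^\circ$ as vectors in
$\R^{2s}$. Write $u=\lambda a+u_\perp$, with $a$ in the range of $\mathbf X$ and
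$u_\perp$ orthogonal to it. Then $u_\perp$ does not depend on the penalties. Since
$\mathbf X^\top a=Z^\circ/\lambda$, we have $\|a\|\le R:=m\sqrt{2s}$, and
\eqref{eq:energy} implies \eqref{eq:var} with $\lambda a$ in place of $u$.

For two pairs of penalties we have
$\mathbf X(\widetilde\Theta'-\widetilde\Theta)=n(\lambda a-\lambda'a')$. We claim
that
\begin{equation}\label{eq:path}
\|a-a'\|^2\le\big|\|a\|^2-\|a'\|^2\big|\quad\text{if }r=r',\qquad
\|a-a'\|\le R|r-r'|\quad\text{if }\lambda=\lambda'.
\end{equation}
The first bound is a familiar property of Yosida approximations \cite{B}. To prove
it, note that $h/\lambda$ depends only on $r$. Monotonicity of its subdifferential
and \eqref{eq:kkt} give $\ip{a-a'}{\lambda a-\lambda'a'}\le0$, that is,
\[
(\lambda+\lambda')\|a-a'\|^2\le(\lambda-\lambda')(\|a'\|^2-\|a\|^2).
\]
For the second bound, add the two subgradient inequalities given by
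\eqref{eq:kkt}. By Lemma~\ref{lem:oct} the two row penalties differ by
$\lambda(r-r')\min_k|t_k|$, so
\[
n\lambda^2\|a-a'\|^2\le\lambda|r-r'|\,\|\widetilde\Theta-\widetilde\Theta'\|_{1,1}
\le n\lambda^2R\,|r-r'|\,\|a-a'\| .
\]

Round $r$ down to a grid of mesh $m^{-3}/R$. At each grid point, group the values
of $\lambda$ by sorting $\|a\|^2\in[0,R^2]$ into intervals of length $m^{-6}$. By
\eqref{eq:path}, this divides all pairs into $m^{O(1)}$ classes, within which
$\|a-a'\|\le3m^{-3}$ and $|r-r'|\le m^{-3}$.

From each class choose a pair satisfying \eqref{eq:energy}, if there is one, and
take the family selected for it in Section~\ref{sec:fail}. After division by
$\lambda$, that family reads
\[
\phi_j(a)+\phi_j(u_\perp)/\lambda\le b(r).
\]
Here $b(r)$ is $1$, $r/\sqrt2$ or $r-1$, and the $\phi_j$ are independent Gaussian
linear forms. At the chosen pair, $b(r)\le\gamma\rho/\lambda$. Since
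$a^{(k)}\perp u_\perp^{(k)}$ for each $k$, the variables $\phi_j(a)$ and
$\phi_j(u_\perp)$ are independent. So the event
\[
\phi_j(a)>\Big(1+\frac1{\log m}\Big)\frac{\gamma\rho}\lambda
\quad\text{and}\quad\phi_j(u_\perp)\ge0
\]
has probability at least $m^{-\gamma^2(1-\delta/2)-o(1)}$. As in
\eqref{eq:small}, it occurs for some $j$ except with probability
$\exp(-m^{\delta/12})$. A union bound gives such a $j$ for every chosen pair. Then
$\phi_j(a)-b(r)\ge1/(5\log m)$ at that pair. When all columns have norm at most
$m^2$, this difference varies by at most $4/m$ within the class. So every pair in
the class violates \eqref{eq:tests}. \hfill$\square$

\section{Comparison with the Printed Hypotheses}\label{app:read}

Throughout this appendix, $\kappa=\sqrt2$ and $\lambda_b=\sqrt2\lambda_s$.

\head{F1 implies G1} With $a=1-\sqrt{s/n}$, condition F1 of \cite{JRS} is
\[
\lambda_s>\frac{\sqrt{4\sigma^2a\log(2m)}}{a\sqrt n-\sqrt{(2-\alpha)s\log(2m)}} .
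\]
Let $x=\sqrt{n_\kappa/n}$. For $n\ge(1+\delta)n_\kappa$ and large $m$, the
denominator is positive and at most $\sqrt n(a-x)\le a\sqrt n(1-x)$. Since $a\le1$
and $n(1-x)^2\le n-n_\kappa$, condition {\bf G1} follows.

\head{The gap constant must depend on the margin} Take $\alpha=1$ and $\sigma=0$.
Let every shared row be $(M+c\lambda_s,M)$, with $M$ large and $0<c\le2-\sqrt2$.
Its projection has first entry $(\sqrt2+c)\lambda_s/2$, so
$\nu^2=(1+c/\sqrt2)^2s\lambda_s^2/2$. Let $n/n_\kappa$ tend to a limit strictly
between $1$ and $(1+c/\sqrt2)^2$. By Lemma~\ref{lem:res},
$2\max_k\|u^{(k)}\|^2\log m/\lambda_s^2$ tends in probability to a limit above $1$.
As in \eqref{eq:small}, the first family in \eqref{eq:tests} is then violated with
probability tending to one.

\head{The exponent has order $N$} In the same example with $c=0$ we have $N=n/s$.
For $n\ge n_\kappa$ and large $m$, Lemma~\ref{lem:res} gives
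$\max_k\|u^{(k)}\|^2\ge\lambda_s^2/(4N)$ with probability at least $1/2$. A single
null row therefore violates \eqref{eq:tests} with probability at least
$Q(2\sqrt N)/2=e^{-O(N)}$. So a bound $c_1e^{-c_2n}$ with constants independent of
$s$ is impossible.

\head{The error bound needs $s\to\infty$} Take $s=1$, $\alpha=0$, $\sigma=0$ and
coefficients larger than $g_{\min}$. If the signed support is correct, (P2) shows
that the error in an active entry has magnitude $\lambda_sn/\|X_j^{(k)}\|^2$. By
the central limit theorem, this exceeds $g_{\min}=\lambda_s(1+4/\sqrt n)$ with
probability tending to $Q(2\sqrt2)>0$.

\end{document}
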